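# Prior concentration, contiguity and posterior consistency for the spectral density of a Gaussian random field

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zheng, Zhu and Roy proved that the multi-dimensional Bernstein polynomial prior has full topological support. They left open posterior consistency for the spectral density of a random field, and the contiguity theory behind it. We strengthen their theorem to a bound on the prior mass of uniform neighborhoods of positive Hölder densities. We then settle both questions for zero-mean Gaussian fields with a positive, sufficiently smooth spectral density, observed on $d$-dimensional lattices with comparable sides. For a nonconstant spectral density, the law of the periodogram is contiguous to the Whittle measure if and only if $d\le2$, and to some product measure if and only if $d\le3$. Nevertheless, under mild conditions on the prior, the posterior contracts in every dimension, in a truncated mean square distance over the Fourier frequencies. Its rate is at most a nonparametric rate plus the reciprocal of the side length. When the second term dominates, that term is the exact rate.

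*Some key words:* Bernstein polynomial prior; Contiguity; Dirichlet process; Edge effect; Periodogram; Posterior contraction; Whittle's approximation.

## 1. INTRODUCTION

Spectral inference for a random field usually treats the periodogram ordinates as independent. To justify a Bayesian procedure built on this approximation, one needs to know how much mass the prior puts near the truth and how far the ordinates are from independence. This paper bounds both quantities.

Let $\{X(s):s\in\mathbb Z^d\}$ be a real, zero-mean, stationary Gaussian field with autocovariance function $C(h)$. We assume throughout that its spectral density $f_0$ is continuous and positive on the torus $(-\pi,\pi]^d$. The field is observed on $D_n=\prod_{i=1}^d\{0,\ldots,n_i-1\}$, and we write $N=\prod_i n_i$ and $n=\min_i n_i$. The periodogram is

$$I(\omega)=\frac1{(2\pi)^dN}\Big|\sum_{s\in D_n}X(s)\exp(-is'\omega)\Big|^2,\qquad \omega\in\Omega,$$

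where $\Omega$ is the set of $N$ Fourier frequencies. A sequence of lattices is called *regular* if $n\to\infty$ and $n/n_i\to\lambda_i>0$ for each $i$.

Extending Petrone (1999) and Choudhuri et al. (2004a), Zheng et al. (2009) combined a multi-dimensional Bernstein polynomial prior with the likelihood of Whittle (1954). Their main result, Theorem 3, gives positive prior probability to weak and Kolmogorov–Smirnov neighborhoods of distribution functions. In their §3·2 they pose posterior consistency as an open problem, and name the lack of a contiguity theory for random fields as the obstacle.

For Gaussian time series, Choudhuri et al. (2004b) proved contiguity when $\sum|h|^a|C(h)|<\infty$ for some $a>1$. Ghosal & van der Vaart (2007) and Meier et al. (2020) derived contraction rates from contiguity, and Tang et al. (2023a) proved consistency for non-Gaussian series without it. The closest quantitative support result that we know is Theorem 3.1 of Tang et al. (2023b), obtained for locally stationary series. For the bivariate prior, it bounds the negative log mass of a uniform $\epsilon$-ball around a positive, continuously differentiable function by $O\{\epsilon^{-4}\log(1/\epsilon)\}$.

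For random fields, the periodogram has an edge bias of order $1/n$ (Guyon, 1982). In parametric models this can be reduced by tapering (Dahlhaus & Künsch, 1987) or removed by using the expected periodogram (Guillaumin et al., 2022; Goodwin et al., 2025). We know of no earlier contiguity theorem for the whole periodogram, or contraction rate for this posterior, when $d\ge2$.

Here we first make the support theorem quantitative for every dimension and every Hölder exponent. We next bound the Kullback–Leibler divergence of the periodogram from independence, and find the dimensions in which contiguity holds. The time series argument cannot be extended, because it compares laws of the full data, and these separate once $d\ge2$. Finally, we combine the two bounds to obtain posterior contraction.

Below, $A$ and $c$ denote positive constants that may change between occurrences, and $\lesssim$ is inequality up to such a constant. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For laws, $\mathrm{KL}(P,Q)=\int\log(dP/dQ)\,dP$ and $\|P-Q\|=\sup_F|P(F)-Q(F)|$.

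## 2. MULTI-DIMENSIONAL BERNSTEIN POLYNOMIAL PRIOR

### 2·1. *Prior for the Spectral Density*

We identify a frequency $\omega$ with the point $x\in\Delta=[0,1]^d$ given by $x_i=(\omega_i+\pi)/(2\pi)$. For $j\in\{1,\ldots,k\}^d$, let $\beta_j(x)=\prod_i\beta(x_i;j_i,k-j_i+1)$ be a product of Beta densities, so that $\beta_j\le k^d$. Let $\mathcal S_k$ be the simplex of probability vectors indexed by $j$. The Bernstein density with weights $u\in\mathcal S_k$ is $b_{k,u}=\sum_ju(j)\beta_j$.

The prior $\Pi$ of Zheng et al. (2009), with a common order in all coordinates, is the law of $f=\tau b_{k,u}$. Here $u(j)$ is the mass that a Dirichlet process $G\sim\mathcal D(M,G_0)$ gives to the cube $\prod_i((j_i-1)/k,j_i/k]$. The order $k$ has mass function $p(k)$, and $G$, $k$ and $\tau$ are independent.

*Condition* 1. The base measure $G_0$ has a density bounded away from zero on $\Delta$, and $\tau$ has a continuous positive density on $(0,\infty)$.

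*Condition* 2. For some $a>0$ and $\gamma\ge d/2$, we have $E(\tau^a)<\infty$, $E\{\exp(k^a)\}<\infty$ and $\log\{1/p(k)\}=O(k^\gamma\log k)$.

An inverse gamma prior for $\tau$ is allowed. Poisson and geometric priors for $k$ satisfy Condition 2 with $\gamma=\max(1,d/2)$.

### 2·2. *Prior Mass of Uniform Neighborhoods*

For $\alpha>0$ and $L>1$, let $\mathcal H(\alpha,L)$ be the set of functions $g\ge1/L$ on $\Delta$ with $\alpha$-Hölder norm at most $L$.

**THEOREM 1.** *(i) There is a constant $A=A(d,\alpha,L)$ with the following property. For every probability density $q\in\mathcal H(\alpha,L)$ and every $k\ge A$, there is a $u^*\in\mathcal S_k$ with at most $A(k\log k)^{d/2}$ nonzero entries such that*

$$\|b_{k,u}-q\|_\infty\le A(k\log k)^{-\alpha/2}\quad\text{whenever } u\in\mathcal S_k,\ \|u-u^*\|_1\le k^{-d-\alpha}.$$

*(ii) Under Condition 1, there are a constant $A'$ and integers $k_\epsilon\asymp\epsilon^{-2/\alpha}/\log(1/\epsilon)$ such that, for all small $\epsilon$,*

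$$\inf_{g\in\mathcal H(\alpha,L)}\Pi(\|f-g\|_\infty\le\epsilon)\ge p(k_\epsilon)\exp\{-A'\epsilon^{-d/\alpha}\log(1/\epsilon)\}.$$

Part (i) contains Theorem 3 of Zheng et al. (2009). That theorem assumes that every order has positive probability and that the weights have a positive density. By (i), every positive polynomial density is then in the support of the prior for the uniform norm on densities. The corresponding distributions are weakly dense, and weak convergence to a continuous distribution function is uniform.

If Condition 2 holds with $\gamma=d/2$, the negative log mass in (ii) is $O\{\epsilon^{-d/\alpha}\log(1/\epsilon)\}$. No prior can improve this uniform bound by more than the logarithm, because $\mathcal H(\alpha,L)$ contains the centers of $\exp(c\epsilon^{-d/\alpha})$ disjoint $\epsilon$-balls (Kolmogorov & Tikhomirov, 1961). For $d=2$, $\alpha=1$ and Poisson or geometric orders, the power $\epsilon^{-4}$ of Tang et al. (2023b) becomes $\epsilon^{-2}$.

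## 3. WHITTLE MEASURES FOR THE PERIODOGRAM

### 3·1. *Distance from Independence*

Since $I(-\omega)=I(\omega)$, we group $\Omega$ into classes $\{\omega_j,-\omega_j\}$ modulo $2\pi$, of sizes $\nu_j\in\{1,2\}$. Let $P_n$ be the joint law of all the $I(\omega_j)$. Under the *Whittle measure* $W_n$, they are independent with laws $f_0(\omega_j)\chi^2_{\nu_j}/\nu_j$. The *debiased Whittle measure* $\bar W_n$ is defined in the same way, with $f_0$ replaced by its Fejér mean $\bar f_n(\omega)=E\{I(\omega)\}$.

Let $E_m$ be the uniform distance from $f_0$ to the trigonometric polynomials of degree at most $m$ in each variable, and put

$$\eta_n=\frac1n\sum_{m=0}^{n-1}E_m .$$

**THEOREM 2.** *For every continuous positive $f_0$ and all $n_1,\ldots,n_d$,*

$$\mathrm{KL}(P_n,\bar W_n)\le AN\eta_n^3,\qquad \mathrm{KL}(P_n,W_n)\le AN\eta_n^2,$$

*where $A$ depends only on $d$, $\min f_0$ and $\max f_0$.*

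The high powers of $\eta_n$ come from discarding the phases of the Fourier coefficients. They rest on the following general inequality.

**PROPOSITION 1.** *Let $Y$ be a centered Gaussian vector in $\mathbb R^N$, divided into blocks $Y_j$ of dimensions $\nu_j\in\{1,2\}$. Suppose that its covariance is $\Sigma=\mathrm{Id}+BJB'$, where $J$ is symmetric and $\|B\|,\|J\|,\|\Sigma^{-1}\|\le K$. Suppose also that the corresponding blocks of rows of $B$ satisfy $\|B_j\|_F^2\le\eta$. Let $P$ be the joint law of the $R_j=|Y_j|^2$, and let $Q$ be the product of the laws $v_j\chi^2_{\nu_j}$, where $v_j=E(R_j)/\nu_j$. Then $\mathrm{KL}(P,Q)\le A(K)N\eta^3$.*

### 3·2. *Contiguity*

In this subsection we assume that

$$\sum_{m\ge0}E_m<\infty, \tag{1}$$

so that $\eta_n=O(1/n)$. This holds if $\sum|h||C(h)|<\infty$. By Jackson's theorem, it also holds if $f_0$ is $\alpha$-Hölder for some $\alpha>1$. Under (1) and for regular lattices, Appendix 4 shows that there is a continuous function $\psi$ with Fourier series

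$$\frac1{(2\pi)^d}\sum_{h\in\mathbb Z^d}\Big(\sum_{i=1}^d\lambda_i|h_i|\Big)C(h)\exp(-ih'\omega),$$

and that

$$\max_{\omega\in\Omega}\big|n\{f_0(\omega)-\bar f_n(\omega)\}-\psi(\omega)\big|\to0. \tag{2}$$

The function $\psi$ vanishes identically only if $f_0$ is constant.

Recall that $P_n$ is contiguous to $Q_n$ if $Q_n(F_n)\to0$ implies $P_n(F_n)\to0$. The two sequences are *asymptotically singular* if $\|P_n-Q_n\|\to1$.

**THEOREM 3.** *Let $f_0$ be positive and nonconstant and satisfy* (1)*, and let the lattices be regular. Then:*

*(i) If $d\le2$, then $\|P_n-\bar W_n\|\to0$, and $P_n$ and $W_n$ are mutually contiguous. For $d=2$, under $W_n$,*

$$\log\frac{dP_n}{dW_n}\to\mathcal N(-\kappa^2/2,\kappa^2)\ \text{ in distribution},\qquad \kappa^2=\frac1{2\lambda_1\lambda_2}\int_\Delta(\psi/f_0)^2dx.$$

*(ii) If $d\ge3$, then $P_n$ and $W_n$ are asymptotically singular.*

*(iii) If $d=3$, then $P_n$ is contiguous to $\bar W_n$, and $\liminf\|P_n-\bar W_n\|>0$.*

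*(iv) If $d\ge4$, then $P_n$ is asymptotically singular to every sequence of product measures.*

*(v) If $d\ge2$, the law of the full data is asymptotically singular to that of the periodic Gaussian field on $D_n$ with spectrum $\{f_0(\omega):\omega\in\Omega\}$.*

Parts (i) and (iii) show that neither power of $\eta_n$ in Theorem 2 can be increased. Part (v) shows that contiguity in the plane is a property of the periodogram that the data themselves do not have.

## 4. THEORETICAL PROPERTIES OF THE POSTERIOR

The posterior under Whittle's approximation is

$$\Pi(df\mid I)\propto\exp\Big[-\frac12\sum_{\omega\in\Omega}\{\log f(\omega)+I(\omega)/f(\omega)\}\Big]\Pi(df).$$

We impose no symmetry, upper bound, lower bound or Lipschitz bound on draws from the prior. Distance is measured by

$$\rho_n(f,g)=\Big(\frac1N\sum_{\omega\in\Omega}\min\big[1,\{f(\omega)-g(\omega)\}^2\big]\Big)^{1/2}.$$

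For $g=f_0$, this is equivalent to the root mean square Hellinger distance between exponential laws with means $f(\omega)$ and $f_0(\omega)$.

**THEOREM 4.** *Let $f_0$ be positive and $\alpha$-Hölder on the torus for some $\alpha>0$. Let the lattices be regular, let Conditions 1 and 2 hold, and put*

$$\epsilon_n=(\log N/N)^{\alpha/(2\alpha+2\gamma)}(\log N)^{1/2}.$$

*Then, with convergence in $P_n$-probability:*

*(i) For every $d\ge1$ there is a constant $A$ such that $\Pi\{\rho_n(f,f_0)>A(\epsilon_n+1/n)\mid I\}\to0$.*

*(ii) If $(d-2)\alpha>2\gamma$ and $f_0$ is nonconstant, then $\Pi\{\rho_n(f,f_0-\psi/n)>\delta/n\mid I\}\to0$ for every $\delta>0$. Consequently, the posterior law of $n\rho_n(f,f_0)$ concentrates at $(\int_\Delta\psi^2dx)^{1/2}>0$.*

Take $\gamma=d/2$, a choice that does not involve $\alpha$. The posterior then attains the usual nonparametric rate $N^{-\alpha/(2\alpha+d)}$, up to logarithms, for all $\alpha$ if $d\le2$ and for $\alpha\le d/(d-2)$ if $d\ge3$. Beyond this threshold, its rate at a nonconstant $f_0$ is exactly $1/n$. Under the assumptions of (ii), a $\rho_n$-ball of smallest radius with posterior probability 0·95 has radius $o_P(1/n)$, so the probability that it covers $f_0$ tends to zero.

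## 5. EXAMPLE

The simulations of Zheng et al. (2009) use square lattices in the plane, with exponential and Gaussian autocovariance functions. Both models have positive, infinitely differentiable spectral densities. By Theorem 2 and Pinsker's inequality, $\|P_n-\bar W_n\|=O(n^{-1/2})$. Their prior has a uniform $G_0$, an inverse gamma $\tau$ and $p(k)\propto\exp(-0.05k^2)$, so Conditions 1 and 2 hold with $\gamma=2$. With the untruncated Dirichlet process, Theorem 4 gives contraction at rate $N^{-1/2+\delta}$ for every $\delta>0$.

## 6. FURTHER DISCUSSION

Contiguity holds in the planar case of most practical interest, but posterior contraction does not need it. It is enough that the divergence in Theorem 2 be small relative to the exponent of the error probabilities under $\bar W_n$.

Some questions remain. We have not proved that $\bar W_n$ is contiguous to $P_n$ when $d=3$, and we do not claim that the logarithmic factors are sharp. The distance $\rho_n$ does not control narrow high peaks or values between Fourier frequencies, so Theorem 4 makes no assertion about the $L_1$ or uniform norm. Theorems 2–4 use Gaussianity and the positivity of $f_0$.

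## APPENDIX 1: PROOF OF THEOREM 1

Approximation of order $k^{-\alpha/2}$ with positive coefficients goes back to Lorentz (1963); see Wang & Guan (2019) for several variables. The ideas of correcting the mixing density and of thinning it by matching moments are taken from Rousseau (2010) and Ghosal & van der Vaart (2001), respectively.

*Proof. Step 1: positive coefficients.* First let $d=1$. The Bernstein–Durrmeyer operator is $\mathcal M_kg=k^{-1}\sum_j\langle\beta_j,g\rangle\beta_j$. The orthonormal Legendre polynomial $\varphi_r$ of degree $r<k$ is an eigenfunction (Derriennic, 1981), with eigenvalue

$$\theta_r=\prod_{i=1}^r\frac{k-i}{k+i}=\prod_{i\ge k}\Big\{1-\frac{r(r+1)}{i(i+1)}\Big\}\le\exp(-r^2/k).$$

The infinite product follows by taking ratios for consecutive $k$; see also Berens & Xu (1991).

The operator $\mathcal Lq=-\{x(1-x)q'\}'$ satisfies $\mathcal L\varphi_r=r(r+1)\varphi_r$. With $x=(1-\cos t)/2$, we have $-\mathcal Lq=d^2q/dt^2+(1/2-x)q'$. The inequalities of Bernstein and Markov therefore give $\|\mathcal Lq\|_\infty\le2m^2\|q\|_\infty$ for polynomials of degree at most $m$. On these polynomials, if $2m\le k$,

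$$\mathcal M_k^{-1}=\prod_{i\ge k}\Big\{\mathrm{Id}-\frac{\mathcal L}{i(i+1)}\Big\}^{-1}.$$

Since $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$, the uniform operator norm of $\mathcal M_k^{-1}-\mathrm{Id}$ is at most $\exp(4m^2/k)-1$. For the tensor product operator in $d$ variables, again written $\mathcal M_k$, the bound is $\exp(4dm^2/k)-1$.

By Jackson's theorem, there are polynomials $q_l$ of degree at most $2^l$ in each variable with $\|q-q_l\|_\infty\lesssim2^{-l\alpha}$. Let $l_*$ be the largest $l$ with $4^l\le\alpha k\log k/(16d)$, and put $g=\mathcal M_k^{-1}q_{l_*}$. Applying the last bound to $q_0$ and to each $q_l-q_{l-1}$ gives

$$\|g-q_{l_*}\|_\infty\lesssim\sum_{l\le l_*}2^{-l\alpha}\{\exp(4d\,4^l/k)-1\}\lesssim\sum_{4^l\le k}2^{-l\alpha}\frac{4^l}k+k^{-\alpha/4}\to0 .$$

Thus $g>0$ for large $k$, uniformly in $q$, and $q_{l_*}=\mathcal M_kg$ is a positive combination of the $\beta_j$. Dividing by its integral gives a $\tilde u\in\mathcal S_k$ with $\|b_{k,\tilde u}-q\|_\infty\lesssim(k\log k)^{-\alpha/2}$.

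*Step 2: few coefficients.* For $d=1$, we have $k^{-1}\sum_j\langle\beta_j,\varphi_r\rangle^2=\theta_r$ and $\|\varphi_r\|_\infty=(2r+1)^{1/2}$. Hence $\beta_j$ is uniformly within $2k^2\exp\{-r_*^2/(2k)\}$ of its orthogonal projection on degrees at most $r_*$. Take $r_*=\lceil A(k\log k)^{1/2}\rceil$ with $A$ large. In $d$ variables, each $\beta_j$ is then within $k^{-\alpha}$ of its projection $\tilde\beta_j$ on a space of dimension $(r_*+1)^d$.

By Carathéodory's theorem, some $u^*\in\mathcal S_k$ with at most $(r_*+1)^d+1$ nonzero entries satisfies $\sum u^*(j)\tilde\beta_j=\sum\tilde u(j)\tilde\beta_j$. Therefore

$$\|b_{k,u}-b_{k,\tilde u}\|_\infty\le k^d\|u-u^*\|_1+2k^{-\alpha},$$

which proves (i).

*Step 3: prior mass.* Let $u^*$ have $m$ nonzero entries; for large $k$, $m<k^d$. The $G$-masses of the corresponding $m$ cubes and of their complement have a Dirichlet law, with parameters $a_i\in[ck^{-d},M]$ that sum to $M$.

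Put $\delta=k^{-d-\alpha}/(4m)$. Set aside a coordinate where $u^*$ is largest, and restrict each of the other $m$ coordinates to exceed its target value by an amount in $[\delta,2\delta]$. The remaining coordinate is at least $1/m-2m\delta\ge\delta$, and $\|u-u^*\|_1\le4m\delta$. This region has volume $\delta^m$. On it, the Dirichlet density is at least $\Gamma(M)\delta^M\prod_i\{a_i/\Gamma(1+a_i)\}$. Its probability is therefore at least $\exp(-Am\log k)$.

Now let $g\in\mathcal H(\alpha,L)$, and apply (i) to $g/\int g\in\mathcal H(\alpha,L^2)$. Choose $k_\epsilon$ as the least order for which the error bound is at most $c\epsilon$, with $c$ small. Then $m\lesssim\epsilon^{-d/\alpha}$. Independently, the event $|\tau-\int g|\le c\epsilon$ has probability at least a constant times $\epsilon$. This proves (ii). □

## APPENDIX 2: PROOF OF PROPOSITION 1

We use the chain rule for divergences and the variational inequality

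$$E_P(\Phi)\le\mathrm{KL}(P,Q)+\log E_Q(e^\Phi); \tag{3}$$

see Boucheron et al. (2013, Ch. 4). Conditioning on a weak auxiliary observation is a device from information theory (Montanari, 2008; El Alaoui & Montanari, 2022). Mutual information is denoted by $\mathrm{MI}$.

**LEMMA 1.** *Let $y\sim\mathcal N(\mu,\mathrm{Id}+F)$ in $\mathbb R^\nu$, with $\nu\le2$ and $\|F\|\le1/2$. The density of $|y|^2$ relative to $\chi^2_\nu$, at the point $r$, is*

$$1+(|\mu|^2+\operatorname{tr}F)(r-\nu)/(2\nu)$$

*plus a remainder whose $L_2(\chi^2_\nu)$ norm is at most $A(|\mu|^2+\|F\|)^2\exp(A|\mu|^2)$.*

*Proof.* For $|x|\le1$, let $\ell_x$ be the density of $\mathcal N(x\mu,\mathrm{Id}+x^2F)$ relative to $\mathcal N(0,\mathrm{Id})$. Each derivative of order at most four with respect to the mean and covariance is $\ell_x$ times a polynomial in $(y,\mu)$ with bounded coefficients. The covariance lies between $\mathrm{Id}/2$ and $3\,\mathrm{Id}/2$, so these derivatives have $L_2$ norms at most $A\exp(A|\mu|^2)$. By the chain rule,

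$$\|\partial_x^4\ell_x\|_2\lesssim(|\mu|^2+\|F\|)^2\exp(A|\mu|^2).$$

Expand $\ell_1$ about $x=0$ to third order. Since $\ell_{-x}(y)=\ell_x(-y)$, the terms of orders one and three are odd in $y$. The term of order two is $\{y'(\mu\mu'+F)y-\operatorname{tr}(\mu\mu'+F)\}/2$. Averaging over spheres, which is a contraction in $L_2$, gives the result. □

*Proof of Proposition 1.* All constants depend only on $K$. Comparing the underlying Gaussian laws gives $\mathrm{KL}(P,Q)\lesssim N$, so we may assume that $\eta$ is positive and small. We have $v_j=1+O(\eta)$ and $\Sigma^{-1}=\mathrm{Id}+BJ_1B'$, where $J_1=-J+JB'\Sigma^{-1}BJ$ has bounded norm.

Let $\xi=B'Y$. For $0\le s\le1$, let $U=U_s=s\xi+Z$, where $Z$ is an independent standard Gaussian vector. With $R=(R_j)$, define

$$D(s)=E\{\mathrm{KL}(P_{R\mid U_s},Q)\}=\mathrm{KL}(P,Q)+\mathrm{MI}(R;U_s).$$

We must bound $D(0)$.

*Step 1: one block given the others.* Put $\Gamma=B(J_1+s^2\mathrm{Id})$, with blocks of rows $\Gamma_j$. Given $U$ and the other blocks, $Y_j$ has law $\mathcal N(\mu_j,S_j)$. Differentiating the joint log density of $(Y,U)$ gives

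$$S_j^{-1}=\mathrm{Id}+\Gamma_jB_j'=\mathrm{Id}+O(\eta),\qquad S_j^{-1}(Y_j-\mu_j)=Y_j+\Gamma_j\xi-sB_jU .$$

Let $\zeta=\xi-E(\xi\mid U)$, which is independent of $U$, and put

$$m_j=\Gamma_jE(\xi\mid U)-sB_jU,\qquad q_j=|\Gamma_j\zeta+m_j|^2 .$$

The covariance of $E(\xi\mid U)$ has norm $O(s^2)$. Hence $E|m_j|^2\lesssim s^2\eta$ and $E(q_j)\lesssim\eta$. Moreover,

$$\mu_j=-(\Gamma_j\zeta+m_j)+(\mathrm{Id}-S_j)(Y_j+\Gamma_j\zeta+m_j).$$

All these vectors are centered Gaussian, so $E|\mu_j|^2\lesssim\eta$ and $E(|\mu_j|^2-q_j)^2\lesssim\eta^3$.

Apply Lemma 1 conditionally to $v_j^{-1/2}Y_j$. Since $\nu_jv_j=E|\mu_j|^2+\operatorname{tr}S_j$, the coefficient of $(r-\nu_j)/(2\nu_j)$ is $(|\mu_j|^2-E|\mu_j|^2)/v_j$. For small $\eta$, the expected squared norm of the remainder is $O(\eta^4)$.

The density of $R_j$ given $(R_1,\ldots,R_{j-1},U)$ is a conditional expectation of the density just expanded. Use the chain rule, bound each divergence by the chi-squared divergence, and apply Jensen's inequality. This gives

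$$D(s)\lesssim\sum_j\operatorname{var}\{E(q_j\mid R,U)\}+N\eta^3 .$$

Since $\operatorname{var}(q_j)\lesssim\eta^2$, it follows that

$$D(s)\lesssim N\eta^2\qquad(0\le s\le1). \tag{4}$$

Also, $E(q_j\mid U)$ is a constant plus $|m_j|^2$, so its variance is $O(s^4\eta^2)$. Writing $a_j=E(q_j\mid R,U)-E(q_j\mid U)$, we obtain

$$D(s)\lesssim N\eta^3+Ns^4\eta^2+\sum_jE(a_j^2). \tag{5}$$

*Step 2: an information bound for the $a_j$.* Put $\sigma=\eta^{1/8}$, let $s\le\sigma$, and put $s_+=(s^2+\sigma^2)^{1/2}\le1$. Let $V=\sigma\zeta+\tilde Z$, where $\tilde Z$ is another independent standard Gaussian vector. Then $V$ is centered Gaussian, is independent of $U$, and has bounded covariance.

The pair $(U,V)$ is equivalent to $(s\xi+Z,\sigma\xi+\tilde Z)$. A rotation turns the latter into a copy of $U_{s_+}$ and independent noise. Therefore

$$E\{\mathrm{KL}(P_{V\mid R,U},P_V)\}=\mathrm{MI}(R;V\mid U)\le\mathrm{MI}(R;U_{s_+})\le D(s_+). \tag{6}$$

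Fix the value of $(R,U)$. Call $j$ *good* if $\sigma^2|a_j|\le\eta$ and $\sigma^2|m_j|^2\le\eta$. For a small constant $c_0$, let $w_j=c_0\sigma^2a_j/\eta$ for good $j$, and $w_j=0$ otherwise. Define

$$\Phi(V)=\sum_jw_j|\Gamma_jV+\sigma m_j|^2=V'\Theta V+b'V+\text{constant},$$

where $\Theta=\sum_jw_j\Gamma_j'\Gamma_j$ and $b=2\sigma\sum_jw_j\Gamma_j'm_j$. We have $\Gamma_jV+\sigma m_j=\sigma(\Gamma_j\zeta+m_j)+\Gamma_j\tilde Z$. Hence the mean of $\Phi$ under $P_{V\mid R,U}$ exceeds its mean under $P_V$ by $\sigma^2\sum_jw_ja_j$.

Next, $\|\Theta\|\lesssim c_0$ and $|b|^2\lesssim\sigma^2\sum_jw_j^2|m_j|^2\le\eta\sum_jw_j^2$. Furthermore,

$$\|\Theta\|_F^2=\sum_{j,l}w_jw_l\|\Gamma_j\Gamma_l'\|_F^2\le\sum_jw_j^2\|\Gamma_j\Gamma'\|_F^2\lesssim\eta\sum_jw_j^2 .$$

For a standard Gaussian $Z$, a symmetric $F$ with $\|F\|\le1/4$ and a vector $z$, direct integration gives

$$\log E\exp(Z'FZ-\operatorname{tr}F+z'Z)\le2\|F\|_F^2+|z|^2 .$$

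Thus, for small $c_0$, (3) yields

$$\sigma^2\sum_jw_ja_j\le\mathrm{KL}(P_{V\mid R,U},P_V)+A\eta\sum_jw_j^2,$$

with $A$ independent of $c_0$. Take $c_0\le1/(2A)$, substitute the $w_j$ and use (6). This gives

$$E\Big(\sum_{j\text{ good}}a_j^2\Big)\lesssim\sigma^{-4}\eta D(s_+)=\eta^{1/2}D(s_+).$$

The variables $a_j/\eta$ and $|m_j|^2/\eta$ have bounded eighth moments. So $j$ fails to be good with probability $O(\sigma^{16})=O(\eta^2)$. By the Cauchy–Schwarz inequality, this event contributes $O(\eta^3)$ to $E(a_j^2)$.

*Step 3: iteration.* By (5) and Step 2,

$$D(s)\lesssim N\eta^3+Ns^4\eta^2+\eta^{1/2}D(s_+)\qquad(0\le s\le\sigma).$$

Taking $s=\sigma$ and using (4) gives $D(\sigma)\lesssim N\eta^{5/2}$. Taking $s=0$ then gives $D(0)\lesssim N\eta^3$. □

## APPENDIX 3: PROOF OF THEOREM 2

*Proof.* If $f_0$ is constant, the three laws coincide, so assume that $E_0>0$. Let $e_\omega=N^{-1/2}(e^{is'\omega})_{s\in D_n}$. For a real even $g$ with Fourier series $\sum\hat g(h)e^{-ih'\omega}$, define

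$$T(g)=\{\hat g(s-t)\}_{s,t\in D_n},\qquad T^\circ(g)=\sum_{\omega\in\Omega}g(\omega)e_\omega e_\omega^* .$$

Both matrices are real and symmetric, with spectra in $[\min g,\max g]$. The covariance of $(2\pi)^{-d/2}X$ on $D_n$ is $T(f_0)$.

Let $m_l$ be the least $m$ with $E_m\le2^{-l}E_0$. Let $g_l$ be a real even best approximation to $f_0$ of degree $m_l$, and put $\phi_l=g_{l+1}-g_l$. Then $f_0=g_0+\sum_{l\ge0}\phi_l$, where $g_0$ is constant, $\phi_l$ has degree at most $m_{l+1}$, and $\|\phi_l\|_\infty\le2^{1-l}E_0$. Since $m<m_{l+1}$ exactly when $2^{-l}E_0<2E_m$, exchanging sums gives

$$\sum_l2^{-l}E_0\min(m_{l+1},n)\le4\sum_{m<n}E_m . \tag{7}$$

The $(s,t)$ entry of $T^\circ(\phi_l)$ is the sum of the $\hat\phi_l(h)$ with $h_i\equiv s_i-t_i$ modulo $n_i$ for all $i$. It can differ from $\hat\phi_l(s-t)$ only if both $s$ and $t$ have a coordinate among the first or last $m_{l+1}$ values. There are at most $2dN\min(m_{l+1},n)/n$ such sites.

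Let $H_l$ be the diagonal matrix equal to $2^{2-l}E_0$ at these sites and zero elsewhere. Then

$$-H_l\le T(\phi_l)-T^\circ(\phi_l)\le H_l . \tag{8}$$

The sum $H=\sum_lH_l$ satisfies $\|H\|\le8E_0$ and, by (7), $\operatorname{tr}H\le32dN\eta_n$. Summing (8) shows that $T(f_0)-T^\circ(f_0)=H^{1/2}JH^{1/2}$ for a symmetric $J$ with $\|J\|\le1$. In particular,

$$\max_{\omega\in\Omega}|\bar f_n(\omega)-f_0(\omega)|\le32d\eta_n . \tag{9}$$

Let $O$ be the real orthogonal Fourier matrix, so that $F=OT^\circ(f_0)O'$ is diagonal with entries $f_0(\omega)$. Put $Y=(2\pi)^{-d/2}F^{-1/2}OX$. Its block for the class of $\omega_j$ satisfies $|Y_j|^2=\nu_jI(\omega_j)/f_0(\omega_j)$. Its covariance is $\mathrm{Id}+BJB'$ with $B=F^{-1/2}OH^{1/2}$, and the inverse covariance has norm at most $\max f_0/\min f_0$. Because $H$ is diagonal,

$$\|B_j\|_F^2=\frac{\nu_j\operatorname{tr}H}{Nf_0(\omega_j)}\lesssim\eta_n .$$

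Proposition 1 now gives the first inequality.

The function $\log(d\bar W_n/dW_n)$ is affine in $I$, and $I$ has the same mean under $P_n$ and $\bar W_n$. With $v_\omega=\bar f_n(\omega)/f_0(\omega)$, it follows that

$$\mathrm{KL}(P_n,W_n)=\mathrm{KL}(P_n,\bar W_n)+\frac12\sum_{\omega\in\Omega}(v_\omega-1-\log v_\omega).$$

The second inequality follows from (9). □

## APPENDIX 4: PROOF OF THEOREM 3

*Proof.* We keep the notation of Appendix 3. By (8), for all $\omega,\tilde\omega\in\Omega$,

$$n\big|e_\omega^*\{T(\phi_l)-T^\circ(\phi_l)\}e_{\tilde\omega}\big|\lesssim2^{-l}m_{l+1}.$$

The right side is summable by (1) and (7). Uniform limits of these entries may therefore be computed for each $\phi_l$ and then summed over $l$.

For a trigonometric polynomial $\phi$ and large $n$,

$$e_\omega^*T(\phi)e_\omega=\sum_h\hat\phi(h)e^{-ih'\omega}\prod_i(1-|h_i|/n_i).$$

Expanding the product and summing over $l$ proves (2). The limit $\psi$ is a uniformly convergent series of trigonometric polynomials, so it is continuous.

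*Part (i).* Theorem 2 and Pinsker's inequality give $\|P_n-\bar W_n\|\to0$ for $d\le2$, and $\|P_n-W_n\|\to0$ for $d=1$. Let $d=2$. Under $W_n$,

$$\log\frac{d\bar W_n}{dW_n}=\frac12\sum_j\{(1-1/v_{\omega_j})R_j-\nu_j\log v_{\omega_j}\},$$

where the $R_j\sim\chi^2_{\nu_j}$ are independent. By (2), the coefficients are $O(1/n)$, the mean tends to $-\kappa^2/2$ and the variance tends to $\kappa^2$. Lyapunov's theorem gives the normal limit. Since $dP_n/dW_n-d\bar W_n/dW_n\to0$ in $L_1(W_n)$, the same limit holds for $\log(dP_n/dW_n)$. Le Cam's first lemma gives mutual contiguity.

*Part (ii).* Consider $\sum_\omega\psi(\omega)I(\omega)$. Under both laws it is a Gaussian quadratic form with variance $O(N)$. By (2), its two means differ by an amount of order $N/n$. For $d\ge3$ this dominates $N^{1/2}$, and Chebyshev's inequality gives singularity.

*Covariances along a line.* Let $d\ge2$, and relabel the coordinates so that $f_0$ depends on the first. Let $\omega=(a,u)$ and $\tilde\omega=(b,u)$ be Fourier frequencies, with $z=e^{-i(a-b)}$ bounded away from one. Since $z^{n_1}=1$, for $|h_1|<n_1$ we have

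$$\sum_{t:\ 0\le t,\,t+h_1<n_1}z^t=\operatorname{sign}(h_1)\frac{1-z^{-h_1}}{1-z}.$$

Inserting this in $e_\omega^*T(\phi_l)e_{\tilde\omega}$ and summing over $l$ gives, uniformly,

$$n_1e_\omega^*T(f_0)e_{\tilde\omega}=\frac{\tilde f(a,u)-\tilde f(b,u)}{1-z}+o(1).$$

Here $\tilde f=\sum_l\tilde\phi_l$, where $\tilde\phi_l$ has Fourier coefficients $\operatorname{sign}(h_1)\hat\phi_l(h)$. The series converges uniformly, because $\|\tilde\phi_l\|_\infty\le2m_{l+1}\|\phi_l\|_\infty$. Thus $\tilde f$ is continuous, and it depends on its first argument.

We can therefore choose disjoint closed intervals $\mathcal A_1,\mathcal A_2$ and a box $\mathcal U$ disjoint from $-\mathcal U$, all with nonempty interior, such that for large $n$

$$|e_{(a,u)}^*T(f_0)e_{(b,u)}|\ge c/n\qquad(a\in\mathcal A_1,\ b\in\mathcal A_2,\ u\in\mathcal U). \tag{10}$$

The number of such triples $(a,b,u)$ is of order $n^{d+1}$.

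*Part (v).* Let $\Theta=T(f_0)-T^\circ(f_0)$. By (10), $\|\Theta\|_F^2\gtrsim n^{d-1}\to\infty$. Under $\mathcal N\{0,T(f_0)\}$ and $\mathcal N\{0,T^\circ(f_0)\}$, the means of $x'\Theta x$ differ by $\|\Theta\|_F^2$, and both variances are $O(\|\Theta\|_F^2)$. This gives singularity.

*Parts (iii) and (iv).* With sums over Fourier frequencies, define

$$S_i(u)=\sum_{a\in\mathcal A_i}\{I(a,u)-\bar f_n(a,u)\},\qquad S=\sum_{u\in\mathcal U}S_1(u)S_2(u).$$

Isserlis' formula gives $\operatorname{cov}\{I(\omega),I(\tilde\omega)\}\ge|e_\omega^*T(f_0)e_{\tilde\omega}|^2$. Hence $E_{P_n}(S)\gtrsim n^{d-1}$ by (10).

Divide the ordinates into two groups: those whose class meets $\mathcal A_1\times\mathcal U$, and the rest. Let $P_n'$ be the product of the two corresponding marginals of $P_n$. Then $S$ has mean zero under $P_n'$ and under $\bar W_n$.

Each of $P_n$, $P_n'$ and $\bar W_n$ is generated by a Gaussian vector $Y$ whose covariance has bounded norm. Under each, $S_i(u)$ is a centered quadratic form with variance $O(n)$, and hence fourth moment $O(n^2)$. The Gaussian Poincaré inequality, $\operatorname{var}(S)\le\|\operatorname{cov}Y\|\,E|\nabla S|^2$, therefore gives under all three laws

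$$\operatorname{var}(S)\lesssim\sum_{u\in\mathcal U}\sum_{i=1}^2E\Big\{S_{3-i}(u)^2\sum_{a\in\mathcal A_i}I(a,u)\Big\}\lesssim n^{d+1}.$$

Let $d=3$. Taking $\Phi$ in (3) to be a multiple of an indicator gives

$$P(F)\le\frac{\mathrm{KL}(P,Q)+\log2}{\log\{1/Q(F)\}} \tag{11}$$

for any event $F$. Since $\mathrm{KL}(P_n,\bar W_n)=O(1)$, contiguity follows. By the Cauchy–Schwarz inequality,

$$\{E_{P_n}(S)\}^2\le2\|P_n-\bar W_n\|\,\{E_{P_n}(S^2)+E_{\bar W_n}(S^2)\}.$$

The mean is at least $cn^2$ and the variances are $O(n^4)$. So the distance stays away from zero, which proves (iii).

Let $d\ge4$. Then $n^{d-1}$ dominates $n^{(d+1)/2}$, so $P_n$ and $P_n'$ are asymptotically singular. Let $Q$ be any law under which the two groups are independent, and let the measure $\mu=P_n\wedge Q$ have total mass $\delta$. Let $g_1,g_2$ be the densities of the two marginals of $\mu$ relative to those of $Q$. Then $P_n'\ge g_1g_2Q$ and $\mu(g_i<\delta/4)\le\delta/4$. On a set of $\mu$-mass at least $\delta/2$, we thus have $P_n'\ge\delta^2\mu/16$. Hence $P_n\wedge P_n'$ has mass at least $\delta^3/32$. This forces $\delta\to0$ uniformly in $Q$, which proves (iv). □

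## APPENDIX 5: PROOF OF THEOREM 4

The proof follows the prior mass and entropy scheme of Ghosal & van der Vaart (2007), with a stick-breaking sieve of the kind used by Shen et al. (2013).

*Proof.* Put $\bar\epsilon_n=(\log N/N)^{\alpha/(2\alpha+2\gamma)}$ and

$$t=A_1N\bar\epsilon_n^2+N\eta_n^3\log N,\qquad r_n=A_2(t\log N/N)^{1/2},$$

where $A_1$ and then $A_2$ are chosen large. By Jackson's theorem, $\eta_n$ is $O(n^{-\alpha})$, $O(n^{-1}\log n)$ or $O(n^{-1})$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Hence $\log N\le t\le N$ for large $n$.

Write $x_\omega=f(\omega)/\bar f_n(\omega)$ and $y_\omega=I(\omega)/\bar f_n(\omega)$. The Whittle likelihood ratio of $f$ to $\bar f_n$ is

$$\Lambda(f)=\prod_{\omega\in\Omega}\phi(x_\omega,y_\omega)^2,\qquad\phi(x,y)=x^{-1/4}\exp\{y(1-1/x)/4\}.$$

In Steps 1–3, probabilities and expectations for the data are under $\bar W_n$. For nonnegative functions $h_\omega$, independence between classes and the Cauchy–Schwarz inequality within classes give

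$$E\prod_{\omega\in\Omega}h_\omega(y_\omega)\le\prod_{\omega\in\Omega}[E\{h_\omega(y_\omega)^2\}]^{1/2}. \tag{12}$$

This is why $f$ need not be symmetric.

*Step 1: the denominator.* The Fejér kernel is a probability density, so all the $\bar f_n$ lie in one class $\mathcal H(\alpha,L)$. By Theorem 1(ii) and Condition 2,

$$\Pi(\|f-\bar f_n\|_\infty\le\bar\epsilon_n)\ge\exp(-AN\bar\epsilon_n^2).$$

For $x$ near one, $\log E\{\phi(x,y_\omega)^{-4}\}=O\{(x-1)^2\}$. Thus (12) gives $E\{1/\Lambda(f)\}\le\exp(AN\bar\epsilon_n^2)$ on this ball. By Jensen's inequality, $E\{(\int\Lambda\,d\Pi)^{-1}\}\le e^{t/2}$ when $A_1$ is large. Therefore $\int\Lambda\,d\Pi\ge e^{-t}$, except with probability at most $e^{-t/2}$.

*Step 2: the sieve.* Write $G=\sum_lp_l\delta_{Z_l}$ in stick-breaking form (Sethuraman, 1994). The variable $-\log\sum_{l>m}p_l$ is gamma with shape $m$ and rate $M$, so $\Pi(\sum_{l>m}p_l>e^{-z})\le e^{Mz}2^{-m}$. Let $\mathcal F_n$ be the event

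$$k\le(At)^{1/a},\qquad\tau\le e^{At},\qquad\sum_{l>m}p_l\le e^{-2At},$$

where $m=\lceil A't\rceil$. If $A$ and then $A'$ are large, Condition 2 gives $\Pi(\mathcal F_n^c)\le e^{-3t}$.

For every positive $f$, we have $E\{\Lambda(f)\}\le1$. Indeed, $\phi^2$ is a likelihood ratio for a class of size one. For a class of size two, $\phi^4$ is a likelihood ratio and the Cauchy–Schwarz inequality applies. Hence $\int_{\mathcal F_n^c}\Lambda\,d\Pi\le e^{-2t}$, except with probability at most $e^{-t}$.

On $\mathcal F_n$, the atoms with $l>m$ contribute at most $e^{-At}k^d\le1/N$ to $f$. Round each remaining coefficient $\tau p_l$ down to the grid

$$\{0\}\cup\{(Nmk^d)^{-1}(1+1/N)^i:i\ge0\}.$$

This gives a function $f_-$ with

$$f_-\le f\le(1+1/N)f_-+2/N. \tag{13}$$

The order, each of the $m$ cubes and each rounded coefficient take at most a fixed power of $N$ values. So at most $\exp(At\log N)$ brackets of the form (13) cover $\mathcal F_n$.

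*Step 3: distant brackets.* For classes of sizes two and one, respectively, $E\{\phi(x,y_\omega)\}$ equals

$$\frac4{3x^{1/4}+x^{-3/4}},\qquad\Big(\frac2{x^{1/2}+x^{-1/2}}\Big)^{1/2}.$$

Both are at most $\exp[-c\min\{1,(x-1)^2\}]$ for some $c\in(0,1]$.

The function $\sup_x\phi(x,y)=y^{-1/4}e^{(y-1)/4}$ is integrable under both laws of $y_\omega$. By dominated convergence, there is a $b>1$ such that $E\sup_{x\notin[1/b,b]}\phi(x,y_\omega)\le e^{-1}$. On $[1/(2b),2b]$, we have the integrable bound $|\partial\phi/\partial x|\lesssim(1+y)e^{y/4}$.

A bracket (13) confines $x_\omega$ to an interval $\mathcal J_\omega$. This interval either misses $[1/b,b]$ or has length $O(1/N)$. In both cases, for every positive $x_1\in\mathcal J_\omega$,

$$E\sup_{x\in\mathcal J_\omega}\phi(x,y_\omega)\le\exp[-c\min\{1,(x_1-1)^2\}+A/N].$$

Suppose that the bracket contains an $f$ with $\rho_n(f,\bar f_n)>r_n$. By (12), the supremum of $\Lambda^{1/4}$ over the bracket has expectation at most $A\exp(-cNr_n^2)$. For large $A_2$, the sum of these bounds over all such brackets is at most $e^{-2t}$. By Markov's inequality, $\Lambda\le e^{-2t}$ on all of them, except with probability at most $e^{-t}$.

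*Step 4: return to the true law.* Let $F_n$ be the event that $\Pi\{\rho_n(f,\bar f_n)>r_n\mid I\}>2e^{-t}$. Steps 1–3 give $\bar W_n(F_n)\le3e^{-t/2}$. By (11) and Theorem 2,

$$P_n(F_n)\le\frac{AN\eta_n^3+\log2}{t/2-\log3}\to0 .$$

Thus the posterior contracts around $\bar f_n$ at the rate $r_n\lesssim\epsilon_n+\eta_n^{3/2}\log N$.

The bounds on $\eta_n$ give $\eta_n^{1/2}\log N\to0$. They also give $\eta_n\lesssim\epsilon_n+1/n$, because $\epsilon_n\gtrsim n^{-d\alpha/(2\alpha+d)}$. Part (i) now follows from (9) and the triangle inequality.

If $(d-2)\alpha>2\gamma$, then $\alpha>1$ and $n\epsilon_n\to0$. Hence (1) holds and $nr_n\to0$. By (2), $n\rho_n(\bar f_n,f_0-\psi/n)\to0$. Finally, $n\rho_n(f_0-\psi/n,f_0)\to(\int_\Delta\psi^2dx)^{1/2}$ by convergence of Riemann sums. This proves (ii). □
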